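\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\orderO}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title[Bounded CG-Rank Does Not Imply Bounded Gap]{Bounded Chv\'atal-Gomory Rank in the $0/1$-Cube Does Not Imply Bounded Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $S \subseteq \{0,1\}^n$, let $\rho(S)$ be the largest Chv\'atal-Gomory rank of a polytope $R \subseteq [0,1]^n$ whose set of $0/1$-points is $S$. Benchetrit, Fiorini, Huynh, and Weltge proved that $\rho(S)$ is bounded whenever the \emph{notch} and the \emph{gap} of $S$ are bounded. We show that the converse is false. For every fixed $k \ge 1$ and all large $n$, we construct a set $S$ with notch $4$, gap $\Omega(n^k)$, and $\rho(S) \le k+7$. Thus their lower bound $\rho(S) \ge \log \Delta / \log n - 1$, where $\Delta$ is the gap, is attained up to an additive constant by sets whose gap exceeds any prescribed power of $n$.

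We also construct, for all large $n$, two subsets of $\{0,1\}^n$ with the same notch and the same gap such that $\rho$ is at most $8$ for one and $\Omega(\log n/\log\log n)$ for the other. Hence no condition on dimension, notch and gap characterizes bounded rank.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{Chv\'atal-Gomory closure} $R'$ of a polytope $R \subseteq \R^n$ is obtained by imposing $c^\intercal x \ge \lceil \beta \rceil$ for each inequality $c^\intercal x \ge \beta$ with $c \in \Z^n$ that is valid for $R$. We write $R^{(r)}$ for the result of $r$ rounds of this operation. The least $r$ with $R^{(r)} = \conv(R \cap \Z^n)$ is finite (Chv\'atal~\cite{Chvatal73}) and is called the \emph{CG-rank} of $R$. By a \emph{relaxation} of $S \subseteq \{0,1\}^n$ we mean a polytope $R \subseteq [0,1]^n$ with $R \cap \{0,1\}^n = S$. This paper is about the largest CG-rank of a relaxation of $S$, which we denote by $\rho(S)$.

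The worst case is now understood. Eisenbrand \& Schulz~\cite{ES2003} proved that $\rho(S) = \orderO(n^2 \log n)$, Rothvo{\ss} \& Sanit\`a~\cite{RS2017} found sets with $\rho(S) = \Omega(n^2)$, and Del Pia~\cite{DelPia2026} recently obtained a quadratic upper bound. At the other extreme, one would like to know when $\rho(S)$ is bounded independently of $n$. Cornu\'ejols \& Lee~\cite{CL2018} showed that $\rho(S) \le 4$ if the vertices missing from $S$ induce a subgraph of the cube of treewidth at most $2$.

Benchetrit, Fiorini, Huynh, and Weltge~\cite{BFHW2018} generalized this by means of two parameters. The \emph{notch} of a nonempty set $S$ is the least $p$ such that $S$ meets all $p$-dimensional faces of $[0,1]^n$. The \emph{gap} of $S$ is the least $\Delta$ such that $\conv(S)$ has a description by inequalities
\begin{equation} \label{eq:standard}
\sum_{i \in I} c_i x_i + \sum_{j \in J} c_j (1-x_j) \ge \delta
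\end{equation}
with $I \cap J = \emptyset$, nonnegative integer data and $\delta \le \Delta$, whose bounding hyperplanes are spanned by $0/1$-points. For $\emptyset \ne S \ne \{0,1\}^n$ and $n \ge 2$, they proved~\cite[Thm.~1, Props.~3 and~6]{BFHW2018} that
\begin{equation} \label{eq:known}
\max\left\{ p-1,\ \frac{\log \Delta}{\log n} - 1 \right\} \le \rho(S) \le p + \Delta - 1 .
\end{equation}

Only the denominator $\log n$ keeps \eqref{eq:known} from being a characterization. If $\Delta$ could be bounded by a function of $\rho(S)$ alone, then $\rho$ would be bounded exactly when notch and gap are. The familiar polytopes of small CG-rank and large gap do not decide this. For example, the edge relaxation for the vertex covers of a long odd cycle has CG-rank $1$. But the notch of this set is large, and so the same set has other relaxations of large CG-rank. As far as we know, the dependence on $n$ in \eqref{eq:known} has neither been improved nor shown to be necessary.

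Our main result shows that it is necessary.

\begin{thm} \label{thm:main}
Let $k \ge 1$, $N \ge 2$ and $n \ge k(2N+3)+3$ be integers. There is a set $S \subseteq \{0,1\}^n$ with notch $4$ and gap at least $4N^k$ such that every relaxation of $S$ has CG-rank at most $k+7$.
\end{thm}

Already $k=1$ gives sets with $\rho(S) \le 8$ and gap $\Omega(n)$. More generally, for fixed $r \ge 8$, the largest gap of a set with $\rho(S) \le r$ is $\Omega(n^{r-7})$, while it is at most $n^{r+1}$ by \eqref{eq:known}. The value of the notch is best possible, because sets with notch at most $3$ have gap at most $6$~\cite[Thm.~12]{BFHW2018}. Taking $N = \lceil n/(4k) \rceil$ yields the following.

\begin{cor} \label{cor:tight}
Let $k \ge 1$ and $n \ge 16k$. There is a set $S \subseteq \{0,1\}^n$ with notch $4$, gap $\Delta \ge 4\left(\frac{n}{4k}\right)^k$ and $\rho(S) \le k+7$. If moreover $(4k)^k \le n$, then $\Delta \ge n^{k-1}$ and
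\[
\frac{\log \Delta}{\log n} - 1 \le \rho(S) \le \frac{\log \Delta}{\log n} + 8 .
\]
\end{cor}

In the wider range $4k \le n^{1-\varepsilon}$, with $\varepsilon > 0$ fixed, these sets satisfy $\rho(S) \le \varepsilon^{-1} \log \Delta/\log n + 7$. There the lower bound in \eqref{eq:known} is still attained up to a constant factor.

One could hope that some other condition on $n$, $p$ and $\Delta$ is equivalent to bounded rank. Our second result rules this out.

\begin{thm} \label{thm:twins}
For all sufficiently large $n$, there are sets $S, S^* \subseteq \{0,1\}^n$, both with notch $4$ and with the same gap, such that $\rho(S) \le 8$ and $\rho(S^*) = \Omega(\log n/\log\log n)$.
\end{thm}

\subsubsection*{Paper structure}

Section~\ref{sec:construction} lists the known results that we use, defines the sets, and exhibits a facet with large coefficients. The main work is in Section~\ref{sec:proof}, where we show that \emph{all} facets are obtained within $k+7$ rounds. Theorem~\ref{thm:twins} is proved in Section~\ref{sec:twins}. Section~\ref{sec:further} gives two more consequences of the construction, one of which answers the question of~\cite{BFHW2018} on the gap of sets with notch $4$, $5$ or $6$.

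\section{Discussion of the construction} \label{sec:construction}

\subsection{Conventions and known results}

We identify a subset $X$ of the coordinates with its characteristic vector $\one_X$. We call $c(X) := \sum_{v \in X} c_v$ the \emph{weight} of $X$. If $\conv(S)$ is full-dimensional, then the gap is the largest $\delta$ among its facet-defining inequalities, written as in \eqref{eq:standard} with relatively prime coefficients. If $S$ is nonempty and \emph{up-closed}, that is, closed under taking supersets, then $\conv(S)$ is defined by the bounds $0 \le x_v \le 1$ and its valid inequalities $c^\intercal x \ge \delta$ with $(c,\delta) \ge 0$.

The closure is monotone with respect to inclusion, and every relaxation is contained in a rational one. Hence it is enough to consider rational relaxations. For a face $F$ of a rational polytope $R$ we have (see~\cite[Lem.~5.17]{CCZ2014})
\begin{equation} \label{eq:face}
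F^{(r)} = R^{(r)} \cap F .
\end{equation}

We need two results from~\cite{BFHW2018}. Part~(a) below is the statement established in the proof of their Theorem~1, and part~(b) is contained in their Theorem~12.

\begin{thm}[\cite{BFHW2018}] \label{thm:known}
Let $S \subseteq \{0,1\}^n$ be nonempty with notch at most $p$.
\begin{enumerate}[\rm (a)]
\item Every inequality \eqref{eq:standard} with nonnegative integer data and $\delta \ge 1$ that is valid for $S$ is valid for $R^{(p+\delta-1)}$, for every relaxation $R$ of $S$.
\item If $p = 3$, then $\conv(S)$ is defined by inequalities \eqref{eq:standard} with nonnegative integer data, each of which either has $\delta \le 4$, or has $\delta = 6$ and all $n$ coefficients in $\{2,3,4,6\}$.
\end{enumerate}
\end{thm}

\subsection{A family of sets with notch 4}

Fix $k$, $N$ and $n$ as in Theorem~\ref{thm:main}. The set $V$ of the $n$ coordinates consists of
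\begin{itemize}
\item the \emph{hubs} $s_0, s_1, \dots, s_k$,
\item for each $\ell \in [k]$, a \emph{block} of elements $a_{\ell,0},\dots,a_{\ell,N}$ and $b_{\ell,0},\dots,b_{\ell,N}$,
\item the remaining \emph{spare} elements, of which there are at least two.
\end{itemize}
Let $A$ be the set of all $a_{\ell,i}$ and $B$ the set of all $b_{\ell,i}$. The \emph{level} of a pair $a = a_{\ell,i}$, $b = b_{\ell,i'}$ from the same block is
\[
\lambda(a,b) := \begin{cases} 0 & \text{if } i' = i,\\ \ell & \text{if } i' = i+1,\\ \ell+1 & \text{otherwise.} \end{cases}
\]
We reserve the word \emph{triple} for the sets $\{s_j,a,b\}$ where $a \in A$ and $b \in B$ lie in the same block and $j \ge \lambda(a,b)$. Our set is
\[
S = S(k,N,n) := \{ X \subseteq V \mid X \text{ is a triple or } |X| \ge 4 \}.
\]

This set is up-closed and its convex hull is full-dimensional. Every $4$-dimensional face of the cube has a vertex with at least four ones, whereas the subsets of three elements of $A$ form a $3$-dimensional face that misses $S$. Thus $S$ has notch $4$.

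\subsection{The gap is large}

\begin{prop} \label{prop:facet}
The polytope $\conv(S)$ has a facet $c^\intercal x \ge 4N^k$ whose coefficients are relatively prime positive integers, the largest being $2N^k$. In particular, $S$ has gap at least $4N^k$.
\end{prop}

\begin{proof}
Let $M := N^k$. Give weight $M$ to $s_0$ and to the spare elements. For $\ell \in [k]$ and $0 \le i \le N$, set
\[
c_{s_\ell} := M + N^{\ell-1}, \qquad c_{a_{\ell,i}} := M + iN^{\ell-1}, \qquad c_{b_{\ell,i}} := 2M - iN^{\ell-1}.
\]
All weights are at least $M$, so sets of size at least $4$ have weight at least $4M$. A triple $\{s_j,a_{\ell,i},b_{\ell,i'}\}$ has weight $4M + (c_{s_j} - M) - (i'-i)N^{\ell-1}$. According to whether its pair has level $0$, $\ell$ or $\ell+1$, the number $c_{s_j} - M$ is at least $0$, $N^{\ell-1}$ or $N^\ell$. In each case the triple has weight at least $4M$, so the inequality is valid.

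Suppose that $\tilde c^\intercal x = \tilde\delta$ holds for all points of $S$ of weight $4M$. At least five elements have weight $M$, among them $s_0$, $b_{k,N}$, all $a_{\ell,0}$ and the spare elements. Any four elements of weight $M$ form a tight set, so $\tilde c$ equals $\tilde M := \tilde\delta/4$ on all of them. Put $d_\ell := \tilde c_{s_\ell} - \tilde M$. The tight triples $\{s_0,a_{\ell,i},b_{\ell,i}\}$ and $\{s_\ell,a_{\ell,i},b_{\ell,i+1}\}$ give
\[
\tilde c_{a_{\ell,i}} = \tilde M + i d_\ell, \qquad \tilde c_{b_{\ell,i}} = 2\tilde M - i d_\ell .
\]
For $\ell < k$, the tight triple $\{s_{\ell+1},a_{\ell,0},b_{\ell,N}\}$ gives $d_{\ell+1} = N d_\ell$. Finally, $\tilde c_{b_{k,N}} = \tilde M$ gives $\tilde M = N d_k$. Hence $(\tilde c,\tilde\delta) = d_1 (c,4M)$, and the inequality defines a facet. Its coefficients are relatively prime because $c_{s_1} - c_{s_0} = 1$.
\end{proof}

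Let us indicate why this facet is nevertheless cheap to derive. Its two lightest hubs differ by exactly $1$. We will see that one round therefore reduces it to two simpler inequalities: one in which $s_1$ is deleted, and one in which $s_1$ takes over the role of $s_0$. To iterate this, and to treat the many other facets of $\conv(S)$, we need a difference of exactly $1$ every time. The construction is designed for that purpose. Each pair in block $\ell$ forms a triple with \emph{all} hubs beyond $s_\ell$, which keeps the scales of the blocks nested even after some hubs are deleted.

\section{Proof of Main Theorem} \label{sec:proof}

For a nonempty set $T \subseteq \{0,\dots,k\}$, let $V_T := V \setminus \{s_j \mid j \notin T\}$. For $Q \subseteq [0,1]^V$, let $Q_T$ be the set of points of $Q$ that vanish outside $V_T$, regarded as a subset of $[0,1]^{V_T}$. Note that $S_T$ again has notch $4$.

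\subsection{Basic inequalities need at most seven rounds}

An inequality $c^\intercal x \ge \delta$ with nonnegative integer data is \emph{basic} for $S_T$ if it is valid for $S_T$ and one of the following holds:
\begin{enumerate}[(B1)]
\item $\delta \le 4$;
\item $c = 2 \cdot \one - \one_X$ and $\delta = 5$, where $|X| = 3$;
\item $c = m \cdot \one - \one_X + \one_Y$ and $\delta = 3m$, where $|X| = m \in \{2,3\}$ and $X \cap Y = \emptyset$.
\end{enumerate}

\begin{lem} \label{lem:basic}
If $R$ is a relaxation of $S_T$, then every basic inequality for $S_T$ is valid for $R^{(7)}$.
\end{lem}

\begin{proof}
Case (B1) is Theorem~\ref{thm:known}(a), so consider (B2) and (B3). Write $U := V_T$.

The family $S_{\ge 3}$ of all subsets of $U$ of size at least $3$ has notch $3$, and $\conv(R \cup S_{\ge 3})$ is a relaxation of it. By Theorem~\ref{thm:known}(a) and monotonicity, $x(U) \ge 3$ is valid for $R^{(5)}$. Next, no triple in $U$ contains two elements of $X$, since its weight would be less than $\delta$. So for every $X' \subseteq X$ of size $2$, the inequality $x(U) - x(X') \ge 2$ is valid for $S_T$, and hence for $R^{(5)}$.

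If $|X| = 2$, the sum of these two inequalities is $2x(U) - x(X) \ge 5$. If $|X| = 3$, half the sum of these four inequalities is $2x(U) - x(X) \ge 9/2$. In both cases $2x(U) - x(X) \ge 5$ is valid for $R^{(6)}$, which settles (B2).

In case (B3), adding $x(U) \ge 3$ if $m = 3$, we see that $R^{(6)}$ satisfies
\begin{equation} \label{eq:b1}
m\, x(U) - x(X) \ge 3m-1 .
\end{equation}
A triple in $U$ that meets $X$ must meet $Y$, as its weight is at least $3m$. Therefore, for each $v \in X$, the inequality $x(U) - x_v + x(Y) \ge 3$ is valid for $S_T$, and hence for $R^{(6)}$. Summing over $v \in X$ gives
\begin{equation} \label{eq:b2}
m\, x(U) - x(X) + m\, x(Y) \ge 3m .
\end{equation}
Combining \eqref{eq:b1} and \eqref{eq:b2} with multipliers $1 - 1/m$ and $1/m$, we get $c^\intercal x \ge 3m - 1 + 1/m$ on $R^{(6)}$. One more round finishes the proof.
\end{proof}

\begin{lem} \label{lem:zero}
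Let $c^\intercal x \ge \delta$ be valid for $S_T$, with $c_z = 0$ for some $z \in V_T$. Then this inequality is implied by the bounds $0 \le x_v \le 1$ and the basic inequalities for $S_T$.
\end{lem}

\begin{proof}
Let $\tilde S$ be the projection of $S_T$ that forgets the coordinate $z$. The inequality is valid for $\tilde S$, and all inequalities valid for $\tilde S$ are valid for $S_T$. As $\conv(\tilde S)$ is full-dimensional, it suffices to show that each of its facets is given by a bound or an inequality of type (B1).

The set $\tilde S$ consists of all sets of size at least $3$ and of the pairs that form a triple with $z$. Thus it is up-closed and has notch at most $3$. Its pairs form a bipartite graph, because every triple consists of a hub, an element of $A$ and an element of $B$. Let $(U_1,U_2)$ be a bipartition of $V_T \setminus \{z\}$ for this graph.

Since $\tilde S$ is up-closed, the facets other than the bounds have nonnegative coefficients. By Theorem~\ref{thm:known}(b), it remains to consider a facet $\tilde c^\intercal x \ge 6$ with all coefficients in $\{2,3,4,6\}$. Let $I := \{v \mid \tilde c_v = 3\}$. A tight point of $\tilde S$ that meets $I$ is a pair contained in $I$. Hence all tight points satisfy $x(I \cap U_1) = x(I \cap U_2)$. The affine hull of the facet is a hyperplane that misses the origin, so this homogeneous equation must be trivial. Thus $I = \emptyset$, and we can divide the inequality by $2$.
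\end{proof}

\subsection{The structure of extreme inequalities}

For $t \in T$, let $K(T,t)$ be the cone of all nonnegative $(c,\delta) \in \R^{V_T} \times \R$ such that
\begin{align*}
c(X) &\ge \delta && \text{for all triples $X \subseteq V_T$ and all $4$-element sets $X \subseteq V_T$},\\
c_{s_j} &\ge c_{s_t} && \text{for all } j \in T .
\end{align*}
Its elements are the nonnegative valid inequalities for $S_T$ in which $s_t$ is a lightest hub. This cone is rational and pointed. We call $(c,\delta)$ a \emph{generator} of $K(T,t)$ if it spans an extreme ray and its entries are relatively prime integers. The following is the key step.

\begin{prop} \label{prop:rays}
Let $(c,\delta)$ be a generator of $K(T,t)$ with all entries positive. Then $c^\intercal x \ge \delta$ is basic for $S_T$, or there is $j \in T$ with $j > t$ and $c_{s_j} = c_{s_t} + 1$.
\end{prop}

We encode the tight constraints in a graph, an idea also used for notch $3$ in~\cite{BFHW2018}. Fix $(c,\delta)$ as in the proposition. Let $L$ be the fourth smallest entry of $c$, counted with multiplicity. Elements of weight less than $L$ are \emph{light}; there are at most three of them. Put
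\[
\gamma := c_{s_t}, \qquad \theta := \delta - \gamma - 2L, \qquad \mu_\ell := \min \{ c_{s_j} - \gamma \mid j \in T,\ j \ge \ell \} \quad (0 \le \ell \le k+1),
\]
where $\min \emptyset = \infty$. Then $0 = \mu_0 = \dots = \mu_t \le \mu_{t+1} \le \dots \le \mu_{k+1} = \infty$. Let $W^+$ be the set of finite positive values among the $\mu_\ell$, and let $W := W^+ \cup \{0,\theta\}$. A hub $s_j \in V_T$ is \emph{active} if $c_{s_j} - \gamma \in W^+ \cup \{0\}$.

The vertices of our graph $G$ are the elements of $V_T$ other than the active hubs. For a vertex $v$, set
\[
y_v := \begin{cases} c_v - L & \text{if } v \notin B,\\ \theta + L - c_v & \text{if } v \in B. \end{cases}
\]
For $a \in A$ and $b \in B$ in block $\ell$ we have $y_b - y_a = \delta - \gamma - c_a - c_b$. So the constraints for the triples give
\begin{equation} \label{eq:window}
y_b - y_a \le \mu_{\lambda(a,b)} \le \mu_{\ell+1}.
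\end{equation}
The edges of $G$ are the pairs $ab$ for which the first inequality in \eqref{eq:window} is an equality. The \emph{length} of such an edge is $y_b - y_a \in W^+ \cup \{0\}$. If a triple $\{s_j,a,b\}$ is tight, then $c_{s_j} - \gamma = y_b - y_a \le \mu_{\lambda(a,b)} \le c_{s_j} - \gamma$. Hence $s_j$ is active and $ab$ is an edge of length $c_{s_j} - \gamma$.

An \emph{anchor} is a vertex of $G$ of weight $L$. Anchors in $B$ have $y_v = \theta$, and the other anchors have $y_v = 0$. A \emph{deformation} is a pair $(\varphi,y')$, where $\varphi \colon W \to \R$ satisfies $\varphi(0) = 0$ and $y' \in \R^{V(G)}$, such that
\begin{align}
y'_b - y'_a &= \varphi(y_b - y_a) && \text{for every edge } ab, \label{eq:edge}\\
y'_v &= \varphi(y_v) && \text{for every anchor } v. \label{eq:anchor}
\end{align}
The deformations form a linear space $\D$. It contains $(\mathrm{id},y)$, and it contains $(0,\one_C)$ for each component $C$ of $G$ without anchors.

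\begin{lem} \label{lem:count}
Let $e$ be the number of true statements among the following two:
\begin{enumerate}[\rm (E1)]
\item some active hub has weight $L$;
\item some $4$-element set has weight $\delta$.
\end{enumerate}
Then $\dim \D \le e - 1$.
\end{lem}

\begin{proof}
To a deformation $(\varphi,y')$ and real numbers $\gamma', L'$ we associate $\delta' := \varphi(\theta) + \gamma' + 2L'$ and
\[
c'_v := \begin{cases}
\gamma' + \varphi(c_v - \gamma) & \text{if $v$ is an active hub},\\
L' + y'_v & \text{if } v \in V(G) \setminus B,\\
\varphi(\theta) + L' - y'_v & \text{if } v \in B.
\end{cases}
\]
By \eqref{eq:edge}, every triple that is tight for $(c,\delta)$ is tight for $(c',\delta')$. Every hub of weight $\gamma$ has $c'_v = \gamma'$, so the tight constraints $c_{s_j} \ge c_{s_t}$ also remain tight. By \eqref{eq:anchor}, every anchor has $c'_v = L'$.

If (E1) holds, we impose the equation $\gamma' + \varphi(L-\gamma) = L'$. Now every element of weight $L$ has $c'_v = L'$. A tight $4$-element set has minimum weight among all $4$-element sets, so it consists of all light elements and some elements of weight $L$. Thus all these sets have the same $c'$-weight. If (E2) holds, we impose that this weight is $\delta'$.

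The tuples $(\varphi,y',\gamma',L')$ that satisfy the imposed equations form a space of dimension at least $\dim \D + 2 - e$. On this space, the linear map to $(c',\delta')$ is injective. Indeed, suppose $(c',\delta') = 0$. The hub $s_t$ gives $\gamma' = 0$, and the other active hubs give $\varphi = 0$ on $W^+$. An element of weight $L$ gives $L' = 0$, and then $\varphi(\theta) = 0$ and $y' = 0$.

The image satisfies with equality all constraints of $K(T,t)$ that are tight at $(c,\delta)$; recall that no nonnegativity constraint is tight. Since $(c,\delta)$ spans an extreme ray, we conclude that $\dim \D + 2 - e \le 1$.
\end{proof}

\begin{lem} \label{lem:divide}
If $W^+ \ne \emptyset$, then every element of $W$ is an integer multiple of $u := \min W^+$.
\end{lem}

\begin{proof}
We give linear equations on $\varphi$, satisfied by the identity, which guarantee that $\varphi$ extends to a deformation. We then show that they form a triangular system.

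\smallskip
\emph{The equations.} We can define $y'$ on each component of $G$ separately, and isolated vertices impose no condition on $\varphi$. Every other component lies in a block. For block $\ell$, let $\omega := \mu_{\ell+1}$, and let $\sigma := \mu_\ell$ if $\mu_\ell$ is finite and $\sigma := 0$ otherwise. Each edge in the block has length $0$, $\sigma$ or $\omega$. We impose
\begin{equation} \label{eq:R1}
\varphi(\omega) = q\, \varphi(\sigma) \qquad \text{if $\sigma > 0$ and $\omega = q\sigma$ for an integer $q \ge 2$.}
\end{equation}

Call an edge of the block \emph{long} if its length is not in $\sigma\Z$. Its length is then $\omega$. If $ab$ and $a'b'$ are long, then $y_{b'} - y_a$ and $y_b - y_{a'}$ sum to $2\omega$. By \eqref{eq:window}, both equal $\omega$, and $ab'$ is an edge. So all long edges of the block lie in one component, and their ends in $A$ have the same $y$-value.

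Let $C$ be a component in the block. If $C$ has a long edge $ab$, let $\alpha := y_a$. Otherwise, let $\alpha$ be the $y$-value of any vertex of $C$. Since $y$ changes by a multiple of $\sigma$ along every edge that is not long, each $v \in C$ has a unique representation
\[
y_v = \alpha + \eta_v \omega + m_v \sigma, \qquad \eta_v \in \{0,1\},\ m_v \in \Z .
\]
Here we agree that $m_v = 0$ if $\sigma = 0$, and that $\eta_v = 0$ and the term with $\omega$ is omitted if $C$ has no long edge. For a real number $\alpha'$, put $y'_v := \alpha' + \eta_v \varphi(\omega) + m_v \varphi(\sigma)$.

The ends of a long edge have $(\eta_a,m_a) = (0,0)$ and $(\eta_b,m_b) = (1,0)$, so \eqref{eq:edge} holds for it. The ends of any other edge have $\eta_a = \eta_b$, and \eqref{eq:edge} is either trivial or follows from \eqref{eq:R1}.

Anchors in $C \cap B$ all have the same representation, and so do anchors in $C \setminus B$. Call $C$ \emph{two-sided} if it contains an anchor $a \in A$ and an anchor $b \in B$. If $C$ is not two-sided, we can choose $\alpha'$ so that \eqref{eq:anchor} holds. If it is two-sided, then $\theta = y_b - y_a = \eta\omega + m\sigma$ with $\eta := \eta_b - \eta_a \in \{0,\pm1\}$ and $m := m_b - m_a$. In this case a suitable $\alpha'$ exists once we impose
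\begin{equation} \label{eq:R2}
\varphi(\theta) = \eta\, \varphi(\omega) + m\, \varphi(\sigma).
\end{equation}
Hence every $\varphi$ with $\varphi(0) = 0$ that satisfies all equations \eqref{eq:R1} and \eqref{eq:R2} extends to a deformation.

\smallskip
\emph{The system is triangular.} Order $W \setminus \{0\}$ increasingly, except that $\theta$ comes last if it is negative. After discarding redundant equations, we will assign each equation to an element $w$ in such a way that it expresses $\varphi(w)$ as an integer combination of values of $\varphi$ at earlier elements. No element will receive two equations, and $u$ will receive none.

Equation \eqref{eq:R1} is assigned to $\omega$. Note that in this case $\omega$ lies in the interval $(\mu_\ell,\mu_{\ell+1}]$ and that $\mu_\ell > 0$. Such intervals are disjoint for different blocks, and they do not contain $u$.

Suppose first that $\theta < 0$. Every edge $ab$ has $c_a + c_b = 2L + \theta - (y_b - y_a) < 2L$, so all neighbors of anchors are light. A two-sided component therefore contains a light vertex in $A$ and a light vertex in $B$. As there are at most three light elements, $G$ has at most one two-sided component. We assign its equation \eqref{eq:R2} to $\theta$.

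Now suppose that $\theta \ge 0$, and consider a two-sided component in block $\ell$, with anchors $a$ and $b$. By \eqref{eq:window} we have $\theta \le \omega$. There are three cases.
\begin{enumerate}[(i)]
\item $\theta = \omega$. Then $ab$ is an edge by \eqref{eq:window}. Equation \eqref{eq:R2} is condition \eqref{eq:edge} for this edge, which is already guaranteed. We discard it.
\item $\theta < \omega$ and $\eta = 0$. If $m \in \{0,1\}$, then \eqref{eq:R2} is trivial and we discard it. Otherwise $0 < \sigma < \theta < \omega$, and we assign it to $\theta$. All components of the block that fall under this case give the same equation, since $m = \theta/\sigma$.
\item $\theta < \omega$ and $\eta = \pm 1$. Then $\sigma > 0$, as otherwise $\theta = \pm\omega$. Moreover $\omega \notin \sigma\Z$, so $\sigma < \omega$ and the block has no equation \eqref{eq:R1}. We write \eqref{eq:R2} as $\varphi(\omega) = \eta(\varphi(\theta) - m\varphi(\sigma))$ and assign it to $\omega$. Within the block, only the component with the long edges can fall under this case.
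\end{enumerate}
So the equations of one block are assigned to distinct elements. Again these elements lie in $(\mu_\ell,\mu_{\ell+1}]$ with $\mu_\ell > 0$, and the assignment is as required.

\smallskip
\emph{Conclusion.} The dimension of the solution space of the system is the number of elements of $W \setminus \{0\}$ without an equation. It is at most $\dim \D$, which is at most $1$ by Lemma~\ref{lem:count}. Thus every element other than $u$ has an equation. Since the identity is a solution, every such element is an integer combination of earlier ones. The lemma follows by induction along the order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rays}]
Let $X$ be the set of light elements.

\smallskip
\emph{Case 1: $W \ne \{0\}$.} The deformation $(\mathrm{id},y)$ has a nonzero first part. By Lemma~\ref{lem:count}, both (E1) and (E2) hold, and every component of $G$ contains an anchor. Let $u := \min W^+$ if $W^+ \neq \emptyset$, and $u := |\theta|$ otherwise. By Lemma~\ref{lem:divide}, $u$ divides all elements of $W$. Following paths from the anchors, we see that $u$ divides all $y_v$.

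We now compute modulo $u$. All vertices of $G$ have weight congruent to $L$. All active hubs have weight congruent to $\gamma$, and $\gamma \equiv L$ by (E1). Hence $\delta = \theta + \gamma + 2L \equiv 3L$. On the other hand, $\delta \equiv 4L$ by (E2). It follows that $L \equiv 0$, so $u$ divides every entry of $(c,\delta)$. Therefore $u = 1$.

If $W^+ \ne \emptyset$, then $\mu_\ell = 1$ for some $\ell > t$, which is the second outcome of the proposition. Otherwise $\theta = \pm 1$, all edges have length $0$, and $\gamma = L$. So all weights are in $\{L, L+\theta\}$, and $\delta = 3L + \theta$. If $\theta = 1$, then (E2) gives $4L = 3L+1$, so $\delta = 4$. If $\theta = -1$, then (E2) gives $4L - |X| = 3L - 1$, that is, $L = |X| - 1$. Since all weights are positive, this forces $|X| = 3$ and $L = 2$, and we obtain (B2).

\smallskip
\emph{Case 2: $W = \{0\}$.} Here $\delta = \gamma + 2L$, all active hubs have weight $\gamma$, and $y$ is constant on each component. Components with an anchor have $y = 0$, so their vertices have weight $L$.

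Suppose that some component has no anchor. By Lemma~\ref{lem:count} it is the only one, and (E1) and (E2) hold. Its weights are of the form $L \pm \tau$ for a single positive integer $\tau$. By (E1) we have $\gamma = L$ and $\delta = 3L$. By (E2) we have $4L - |X|\tau = 3L$, so $L = |X|\tau$. Hence $\tau = 1$, and $|X| \in \{2,3\}$ because all weights are positive. This is (B3).

Finally, suppose that all components have anchors. If $\gamma = L$, then $c = \one$ and $\delta = 3$. Otherwise (E1) fails, so (E2) holds by Lemma~\ref{lem:count}. If $\gamma > L$, then $4L = \gamma + 2L$, and so $(L,\gamma,\delta) = (1,2,4)$. If $\gamma < L$, then $X$ is the set of active hubs, and (E2) reads $(|X|-1)\gamma = (|X|-2)L$. This forces $|X| = 3$ and $(L,\gamma,\delta) = (2,1,5)$, which is (B2).
\end{proof}

\subsection{One round per block}

The rounding step below combines two known ideas. Lowering one coefficient together with the right-hand side is the induction step in~\cite{BFHW2018}. Passing to a face in order to make an inequality strict is classical, see for instance~\cite{ES2003}.

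\begin{lem} \label{lem:induction}
Let $Q \subseteq [0,1]^V$ be a rational polytope containing $S$. Suppose that, for every nonempty $T \subseteq \{0,\dots,k\}$, all basic inequalities for $S_T$ are valid for $Q_T$. Then $Q^{(k)} = \conv(S)$.
\end{lem}

\begin{proof}
For $t \in T$, let $h(T,t) := |\{ j \in T \mid j > t\}|$. We prove by induction on $h = h(T,t)$ that every $(c,\delta) \in K(T,t)$ gives a valid inequality for $(Q_T)^{(h)}$. This suffices: every nonnegative valid inequality for $S$ belongs to $K(\{0,\dots,k\},t)$ for some $t$, and $h \le k$.

We may assume that $(c,\delta)$ is a generator and that $\delta \ge 1$. If it is basic or $c$ has a zero entry, then it is already valid for $Q_T$, by the hypothesis and Lemma~\ref{lem:zero}. Otherwise, Proposition~\ref{prop:rays} provides $j \in T$ with $j > t$ and $c_{s_j} = c_{s_t} + 1$. In particular, $h \ge 1$. Let $P := (Q_T)^{(h-1)}$.

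Decreasing both $c_{s_j}$ and $\delta$ by $1$ preserves validity for $S_T$ and makes $s_j$ a lightest hub. The result lies in $K(T,j)$, and $h(T,j) \le h-1$. By induction,
\[
c^\intercal x \ge \delta - 1 + x_{s_j} \qquad \text{for all } x \in P .
\]
Deleting the coordinate $s_j$ from $(c,\delta)$ gives an element of $K(T \setminus \{j\},t)$, and $h(T \setminus \{j\},t) = h-1$. By induction and \eqref{eq:face},
\[
c^\intercal x \ge \delta \qquad \text{for all } x \in P \text{ with } x_{s_j} = 0 .
\]
Thus $c^\intercal x > \delta - 1$ for all $x \in P$. Since $P$ is compact and $c$ is integer, $c^\intercal x \ge \delta$ is valid for $P' = (Q_T)^{(h)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $S = S(k,N,n)$ has notch $4$, and it has gap at least $4N^k$ by Proposition~\ref{prop:facet}. Let $R$ be a rational relaxation of $S$ and let $Q := R^{(7)}$. For each nonempty $T$, the polytope $R_T$ is a relaxation of $S_T$, and $Q_T = (R_T)^{(7)}$ by \eqref{eq:face}. By Lemma~\ref{lem:basic}, the hypothesis of Lemma~\ref{lem:induction} is satisfied. Hence $R^{(k+7)} = Q^{(k)} = \conv(S)$.
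\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For $N := \lceil n/(4k) \rceil$ we have $k(2N+3)+3 \le n/2 + 8k \le n$, so Theorem~\ref{thm:main} applies. If $(4k)^k \le n$, then $\Delta \ge n^{k-1}$, and so $k + 7 \le \log\Delta/\log n + 8$. The lower bound is \eqref{eq:known}.
\end{proof}

\section{Notch and Gap Do Not Determine the CG-rank} \label{sec:twins}

To prove Theorem~\ref{thm:twins}, we modify one of our sets near the all-ones vertex. The modification is too small to affect the gap, but it raises the CG-rank.

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Let $S := S(1,\lceil n/4 \rceil,n)$. It has gap $\Delta \ge n$, and $\rho(S) \le 8$. Let $j$ be the largest integer with $m := 7j+3 \le \log_2 n$, and let $Z := S(j,2,m)$. The gap of $Z$ is at least $2^{j+2}$, so \eqref{eq:known} gives
\[
\rho(Z) \ge \frac{j+2}{\log_2 m} - 1 = \Omega\left(\frac{\log n}{\log\log n}\right).
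\]

Consider the up-closed set $Z^+ := \{(z,w) \in \{0,1\}^m \times \{0,1\}^{n-m} \mid z \in Z \text{ or } w \ne 0\}$. Each facet of $\conv(Z^+)$ other than the bounds has the form $c^\intercal z + \one^\intercal w \ge 1$, where $c$ is a vertex of the polyhedron
\[
\{ c \in \R^m_{\ge 0} \mid c(X) \ge 1 \text{ for all } X \in Z \text{ with } |X| \le 4 \}.
\]
Such a vertex solves a nonsingular $m \times m$ system with a $0/1$-matrix that has at most four ones per row. By Hadamard's inequality, the determinant is at most $2^m$ in absolute value. By Cramer's rule, the gap of $Z^+$ is at most $2^m \le n \le \Delta$.

Let $Z^* := \{\one - x \mid x \in Z^+\}$ and $S^* := S \cap Z^*$. The points missing from $S$ have at most three ones, and those missing from $Z^*$ have at most three zeros. In particular, for large $n$, the polytope $\conv(S^*)$ is full-dimensional, and no edge of the cube joins the two kinds of missing points. A face of the cube that misses $S^*$ therefore misses $S$ or misses $Z^*$, and it has dimension at most $3$. Since $S^* \subseteq S$, the notch of $S^*$ is exactly $4$.

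The $0/1$-points that violate a linear inequality induce a connected subgraph of the cube. So every inequality valid for $S^*$ is valid for $S$ or for $Z^*$, that is, $\conv(S^*) = \conv(S) \cap \conv(Z^*)$. It follows that the gap of $S^*$ is at most $\Delta$.

Conversely, let $c^\intercal x \ge \Delta$, with $c \ge 0$, be a facet of $\conv(S)$ that attains the gap. Its tight points in $S$ have at most four ones, since otherwise we could drop an element of positive weight and stay in $S$. They all belong to $S^*$, so the inequality also defines a facet of $\conv(S^*)$. Thus $S^*$ has gap $\Delta$.

Finally, let $F$ be the face of the cube given by $w = \one$. Then $S^* \cap F$ is a reflected copy of $Z$. Choose a rational polytope $R \subseteq F$ of CG-rank $\rho(Z)$ whose set of $0/1$-points is $S^* \cap F$. The polytope $\conv(S^* \cup R)$ is a relaxation of $S^*$ that has $R$ as a face. By \eqref{eq:face}, we obtain $\rho(S^*) \ge \rho(Z)$.
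\end{proof}

\section{Further consequences} \label{sec:further}

The bound involving $\Delta$ on the left of \eqref{eq:known} rests on the following fact~\cite[Lem.~5]{BFHW2018}: if a polyhedron in $\R^n$ has an integer description whose left-hand coefficients are at most $D$ in absolute value, then its closure has one with coefficients at most $nD$. See Bogart, Raymond, and Thomas~\cite{BRT2010} for an earlier lower bound based on the growth of coefficients. Our sets show that growth of this order can be sustained inside the cube for any fixed number of rounds, all the way to the integer hull.

\begin{cor} \label{cor:growth}
For fixed $k \ge 1$ and all sufficiently large $n$, there is a polytope $Q \subseteq [0,1]^n$ of CG-rank exactly $k$, defined by integer data of absolute value at most $9$, whose integer hull has a facet with relatively prime coefficients, the largest of which is at least $2\left(\frac{n}{4k}\right)^k$.
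\end{cor}

\begin{proof}
Let $S := S(k,\lceil n/(4k) \rceil,n)$. Define $Q$ by the bounds and all inequalities $c^\intercal x \ge \delta$ with data in $\{0,\dots,9\}$ that are valid for $S$. Given a basic inequality for $S_T$, reduce all coefficients that exceed $\delta$ to $\delta$, and give coefficient $\delta$ to the hubs outside $V_T$. The result is one of the defining inequalities of $Q$. Hence Lemma~\ref{lem:induction} applies, and $Q^{(k)} = \conv(S)$. The facet is that of Proposition~\ref{prop:facet}. Since $Q^{(k-1)}$ has a description with coefficients at most $9n^{k-1}$, it differs from $\conv(S)$ for large $n$.
\end{proof}

In~\cite{BFHW2018} the gap is shown to be unbounded for notch at most $7$, and the cases of notch $4$, $5$ and $6$ are left open. Keeping $N$ constant, we see that it can be exponential in all three. For $n \ge 14$, the set $S = S(\lfloor (n-3)/11 \rfloor,4,n)$ has notch $4$ and gap at least $4^{(n-3)/11}$. The set $S \times \{0,1\}^d$ has notch $4+d$ and the same gap.

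Two questions remain. First, we do not know the exact exponent, between $r-7$ and $r+1$, for the largest gap of a set with $\rho(S) \le r$. Nor do we know the least $r$ for which this gap is unbounded, only that it is at most $8$. Second, for gap $2^{\Theta(n)}$ Theorem~\ref{thm:main} gives only $\rho(S) = \orderO(n)$, while \eqref{eq:known} gives $\Omega(n/\log n)$. Are there sets with bounded notch, exponential gap and $\rho(S) = o(n)$?

\end{document}
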